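\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\Lam}{\Lambda}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Vanishing-Event Reachability Theorem\\for Finite-Atomic Linear Stieltjes Systems}
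\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear Stieltjes control systems with constant matrices, unconstrained controls, zero initial state, and a clock made of finitely many atoms. One atomic weight $\eps$ tends to zero while the others remain fixed. Fern\'andez determined the targets whose minimum $g$-H\"older cost of exponent $\alpha>1$ stays bounded in this limit. We give a short, self-contained proof of that theorem in its full generality. The controls that produce no jump at the vanishing event form the kernel of a linear map independent of $\eps$. We compute their endpoints by translating an equilibrium to the origin, and one inequality excludes every other target. No minimizers, subsequences or limiting states are used. The method also shows that, for bounded-cost targets, the minimum cost converges with error $O(\eps^{\alpha-1})$. A double integrator shows that this order cannot be improved in general.
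\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a linear system moves only at $N$ events, and that each jump of the state is charged relative to the weight of the event at which it occurs. As one weight shrinks, using that event becomes expensive. One would like to know which targets can still be reached within a fixed budget.

For a Stieltjes system with constant matrices $A,B$, unconstrained controls $u_j$ and event weights $m_j>0$, the dynamics and the cost of exponent $\alpha>1$ are
\[
 x_j=x_{j-1}+m_j(Ax_{j-1}+Bu_j),\quad x_0=0,
 \qquad\text{and}\qquad
 \max_{1\le j\le N}\frac{\norm{x_j-x_{j-1}}}{m_j^\alpha}.
\]
Let $m_\ell=\eps\downarrow0$ with the other weights fixed, and let $\cB_\ell$ consist of the targets $x_N$ whose minimum cost remains bounded. The main theorem of Fern\'andez \cite[Theorem~5.4]{F} is the formula
\begin{equation}\label{eq:intro-main}
 \cB_\ell=\bigl(\cK_{\ell-1}\cap A^{-1}(\Ran B)\bigr)+\cK_{N-\ell},
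\end{equation}
where $\cK_r=\Ran B+\Ran AB+\dots+\Ran A^{r-1}B$ and $A^{-1}$ denotes a preimage. For every other target the minimum cost tends to infinity \cite[Theorem~5.2]{F}.

The proof in \cite{F}, which is the only earlier one we know, has several stages. The problem is rewritten in normalized-jump variables, and minimizers are shown to exist. A subsequence of minimizers yields a limiting state before event $\ell$, and further passages to the limit locate this state and relate it to the target. Together with a construction for the converse, this gives a formula involving the propagator of the later events. A polynomial expansion then removes the propagator. The ordinary reachable space and the jump formula for the cost are quoted from other papers.

Our proof works directly with two linear functions of the control sequence: the velocity at the vanishing event, $Vu=Ax_{\ell-1}+Bu_\ell$, and the endpoint, $E_\eps u=x_N$. The first does not depend on $\eps$, and the second has bounded norm for $\eps\le1$. If $Vu=0$, the system is at an equilibrium at event $\ell$. Moving this equilibrium to the origin shows that $E_\eps(\Ker V)$ is exactly the right-hand side $W$ of \eqref{eq:intro-main}. Controls in $\Ker V$ have a cost independent of $\eps$, which gives one inclusion. The other follows from
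\begin{equation}\label{eq:intro-bound}
 \dist(E_\eps u,W)\le\norm{E_\eps}\,\dist(u,\Ker V)\le C\norm{Vu},
\end{equation}
because the cost of $u$ is at least $\eps^{1-\alpha}\norm{Vu}$.

Several ingredients are due to others. The problem, formula \eqref{eq:intro-main}, and the idea of obtaining bounded cost by cancelling the drift at event $\ell$ belong to \cite{F}. Lower bounds on the rate of divergence are also proved there, by separate arguments after the main theorem \cite[Propositions~6.2 and~6.5]{F}. The Krylov description of the states reachable from zero is a known result, recalled in \cite[Theorem~2.1]{F}; related rank criteria on time scales appear in \cite{DGJM,BW}. The jump formula for the cost is due to \.Ilter, Duru and Koca \cite[Theorem~3.3]{IDK}. Bounding the distance to a kernel by the residual is the elementary equality case of Hoffman's error bound \cite{H}, and restoring feasibility through such a bound is a standard device in optimization. Our contribution is the derivation of the whole theorem from the identity $E_\eps(\Ker V)=W$, together with a sharp rate for the convergence of costs proved in \cite[Theorem~6.1]{F}. None of the cited results is assumed in the proofs.

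Section~\ref{sec:framework} describes the system and proves the only lemma, and Section~\ref{sec:cost} evaluates the cost. Section~\ref{sec:vanishing} completes the proof of \eqref{eq:intro-main}. The remaining sections are supplementary: Section~\ref{sec:limit} gives the convergence rate, Section~\ref{sec:examples} tests the exponents on the double integrator, and Section~\ref{sec:discussion} compares the two proofs.

\section{Stieltjes framework and reachability from an equilibrium}\label{sec:framework}

\subsection{The clock and the event recurrence}

Let $g:[a,b]\to\R$ be nondecreasing and left-continuous. We assume that its measure, defined by $\mu_g([s,t))=g(t)-g(s)$, is
\[
 \mu_g=\sum_{j=1}^Nm_j\delta_{\tau_j},
 \qquad a\le\tau_1<\dots<\tau_N<b,\qquad m_j>0.
\]
Fix arbitrary matrices $A\in\R^{n\times n}$ and $B\in\R^{n\times p}$. The Stieltjes system $x'_g=Ax+Bu$, $x(a)=x_0$, means
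\[
 x(t)=x_0+\int_{[a,t)}\bigl(Ax(s)+Bu(s)\bigr)\,d\mu_g(s).
\]
Put $u_j=u(\tau_j)$. If $[a,t)$ contains exactly $j$ atoms, then $g(t)=g(a)+m_1+\dots+m_j$ and $x(t)=x_j$, where
\begin{equation}\label{eq:rec}
 x_j=x_{j-1}+m_j(Ax_{j-1}+Bu_j),\qquad j=1,\dots,N.
\end{equation}
A control is therefore a vector $u=(u_1,\dots,u_N)\in(\R^p)^N$. All vector norms are Euclidean, and linear maps carry the operator norm.

\subsection{What can be reached from an equilibrium}

Write
\[
 \cK_0:=\{0\},\qquad
 \cK_r:=\sum_{k=0}^{r-1}\Ran A^kB\quad(r\ge1),\qquad
 S:=A^{-1}(\Ran B).
\]
Thus $S$ is the space of equilibria: $y\in S$ if and only if $Ay+Bc=0$ for some $c\in\R^p$.

\begin{lemma}[Reachability from an equilibrium]\label{lem:reach}
Let $y\in S$ and $r\ge0$. The states reachable from $y$ through $r$ events with any given positive weights form the set $y+\cK_r$.
\end{lemma}

\begin{proof}
Choose $c$ with $Ay+Bc=0$. Subtracting $y$ from every state and $c$ from every control value preserves \eqref{eq:rec}, so we may take $y=0$. The case $r=0$ is trivial. By induction it suffices to show that, for $m>0$, the subspace $X:=(I+mA)\cK_r+\Ran B$ equals $\cK_{r+1}$. Clearly $\Ran B\subseteq X\subseteq\cK_{r+1}$. The identity
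\[
 mA^{k+1}B=(I+mA)A^kB-A^kB,
\]
applied for $k=0,\dots,r-1$ in turn, shows that $X$ also contains $\Ran AB,\dots,\Ran A^rB$.
\end{proof}

\section{The regularity cost}\label{sec:cost}

From now on $\alpha>1$ and $x_0=0$. The cost of a trajectory is its $g$-H\"older seminorm, which satisfies
\begin{equation}\label{eq:cost}
 [x]_{\alpha,g}
 :=\sup_{g(s)\ne g(t)}\frac{\norm{x(t)-x(s)}}{|g(t)-g(s)|^\alpha}
 =\max_{1\le j\le N}\frac{\norm{x_j-x_{j-1}}}{m_j^\alpha}.
\end{equation}
The argument of \cite{IDK} for this equality is brief when there are finitely many atoms. Call the maximum $L$. Each of its terms occurs in the supremum, and for $0\le i<j\le N$ we have
\[
 \norm{x_j-x_i}\le L\,(m_{i+1}^\alpha+\dots+m_j^\alpha)\le L\,(m_{i+1}+\dots+m_j)^\alpha.
\]

\section{Vanishing events: the bounded-cost subspace}\label{sec:vanishing}

Fix $\ell\in\{1,\dots,N\}$ and the positive weights $m_j$, $j\ne\ell$, and let $m_\ell=\eps>0$. Denote by $J_\eps(u)$ the cost \eqref{eq:cost} of the trajectory generated by $u$.

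\begin{definition}[Minimum cost and bounded-cost targets, \cite{F}]
For $d\in\R^n$ let $\Lam_\eps(d):=\inf\{J_\eps(u):x_N=d\}$, with $\inf\emptyset=+\infty$. The set $\cB_\ell$ consists of those $d$ for which $\sup_{0<\eps<\eps_0}\Lam_\eps(d)<\infty$ for some $\eps_0>0$.
\end{definition}

\begin{theorem}[Krylov characterization of bounded cost]\label{thm:main}
Let $\alpha>1$ and $W:=(\cK_{\ell-1}\cap S)+\cK_{N-\ell}$. Then
\[
 \cB_\ell=W.
\]
Moreover, there is $C>0$, depending only on $A$, $B$, $\ell$ and the fixed weights, such that
\begin{equation}\label{eq:lower}
 \dist(d,W)\le C\eps^{\alpha-1}\Lam_\eps(d)
 \qquad(d\in\R^n,\ 0<\eps\le1).
\end{equation}
In particular, $\Lam_\eps(d)\to+\infty$ as $\eps\downarrow0$ for every $d\notin W$.
\end{theorem}

It follows that $\cB_\ell$ is a subspace which depends neither on $\alpha>1$ nor on the fixed weights. The pair $(A,B)$ need not be controllable, and the matrices $I+m_jA$ may be singular.

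\begin{proof}
Define linear maps $V,E_\eps:(\R^p)^N\to\R^n$ by
\[
 Vu:=Ax_{\ell-1}+Bu_\ell,\qquad E_\eps u:=x_N.
\]
The parameter $\eps$ enters \eqref{eq:rec} only in the step $x_\ell=x_{\ell-1}+\eps Vu$. Hence $V$ is independent of $\eps$, while $E_\eps$ is affine in $\eps$. Choose $M>0$ with $\norm{E_\eps}\le M$ for $0<\eps\le1$.

By Lemma~\ref{lem:reach}, the state $y=x_{\ell-1}$ ranges over $\cK_{\ell-1}$. We can choose $u_\ell$ so that $Vu=0$ exactly when $y\in S$. With such a choice $x_\ell=y$, and by Lemma~\ref{lem:reach} again the later controls produce exactly the endpoints in $y+\cK_{N-\ell}$. Therefore
\begin{equation}\label{eq:image}
 E_\eps(\Ker V)=W\qquad\text{for every }\eps>0.
\end{equation}

\emph{Necessity: the cost diverges outside $W$.} Since $V$ is injective on the finite-dimensional space $(\Ker V)^\perp$, there is $\kappa>0$ with $\dist(u,\Ker V)\le\kappa\norm{Vu}$ for all $u$. The $\ell$th term of the maximum in \eqref{eq:cost} is $\eps^{1-\alpha}\norm{Vu}$. So, for $0<\eps\le1$, \eqref{eq:image} gives
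\[
 \dist(E_\eps u,W)\le M\dist(u,\Ker V)\le M\kappa\norm{Vu}\le M\kappa\,\eps^{\alpha-1}J_\eps(u).
\]
Taking the infimum over the controls with $E_\eps u=d$ proves \eqref{eq:lower}. If $d\notin W$, then $\dist(d,W)>0$, and $\Lam_\eps(d)\to+\infty$ because $\alpha>1$.

\emph{Sufficiency: one control serves for all $\eps$.} If $u\in\Ker V$, the states do not depend on $\eps$ and the $\ell$th jump is zero. Thus neither $E_\eps u$ nor $J_\eps(u)$ depends on $\eps$. By \eqref{eq:image}, every $d\in W$ is reached by such a control, so $d\in\cB_\ell$.
\end{proof}

\begin{remark}[The propagated form]
Let $P_+=(I+m_NA)\cdots(I+m_{\ell+1}A)$, with $P_+=I$ if $\ell=N$. By superposition, the set $y+\cK_{N-\ell}$ of endpoints reachable from $x_\ell=y\in S$ can also be written as $P_+y+\cK_{N-\ell}$. Hence $\cB_\ell=P_+(\cK_{\ell-1}\cap S)+\cK_{N-\ell}$, which is the version stated in \cite[Theorem~5.2]{F}.
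\end{remark}

\section{Limit cost and its rate of convergence}\label{sec:limit}

We keep the notation $V,E_\eps,M,\kappa$ of the preceding proof. For $d\in W$ set
\[
 \Lam_0(d):=\inf\{J_\eps(u):u\in\Ker V,\ E_\eps u=d\}.
\]
This number is finite and independent of $\eps$. Once the repeated state $x_\ell=x_{\ell-1}$ is omitted, the trajectories generated by $\Ker V$ are exactly those of the system without event $\ell$ that satisfy $x_{\ell-1}\in S$. Thus $\Lam_0$ is the compatible deleted-event cost of \cite{F}, where it is shown by compactness that $\Lam_\eps(d)\to\Lam_0(d)$. Projecting onto $\Ker V$ gives a quantitative statement.

\begin{theorem}[Rate of convergence of the minimum cost]\label{thm:rate}
In the setting of Theorem~\ref{thm:main} there is $C'>0$ such that, for all $d\in W$ and $0<\eps\le1$,
\[
 \Lam_\eps(d)\le\Lam_0(d)\le(1+C'\eps^{\alpha-1})\Lam_\eps(d).
\]
In particular, $0\le\Lam_0(d)-\Lam_\eps(d)\le C'\eps^{\alpha-1}\Lam_0(d)$.
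\end{theorem}

\begin{proof}
The first inequality holds because $\Lam_0(d)$ is an infimum over fewer controls. For the second, we move an arbitrary control into $\Ker V$ without changing its endpoint. The restriction of $E_\eps$ to $\Ker V$ is independent of $\eps$ and has range $W$. Fix a linear right inverse $R:W\to\Ker V$ of this restriction.

Let $E_\eps u=d$, and let $z$ be the component of $u$ orthogonal to $\Ker V$. Then $\norm z\le\kappa\eps^{\alpha-1}J_\eps(u)$ and $E_\eps z=d-E_\eps(u-z)\in W$. The control
\[
 \tilde u:=u-z+RE_\eps z
\]
lies in $\Ker V$, reaches $d$, and satisfies $\norm{\tilde u-u}\le(1+M\norm R)\norm z$.

Let $\widehat J_\eps$ be the maximum in \eqref{eq:cost} with its $\ell$th term replaced by zero. This is a seminorm on the controls. Its denominators are fixed and the states are affine in $\eps$, so $\widehat J_\eps\le M'\norm{\cdot}$ for some $M'>0$ and all $0<\eps\le1$. Also $\widehat J_\eps\le J_\eps$, with equality on $\Ker V$. Hence
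\[
 \Lam_0(d)\le\widehat J_\eps(\tilde u)
 \le J_\eps(u)+M'\norm{\tilde u-u}
 \le(1+C'\eps^{\alpha-1})J_\eps(u),
\]
where $C'=M'\kappa(1+M\norm R)$. Take the infimum over $u$.
\end{proof}

\section{Position--velocity examples}\label{sec:examples}

As in \cite[Section~7]{F}, take the double integrator
\[
 A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=e_2.
\]
With $x_j=(q_j,v_j)$, the recurrence is $q_j=q_{j-1}+m_jv_{j-1}$, $v_j=v_{j-1}+m_ju_j$. The velocities $v_1,\dots,v_N$ can therefore be chosen freely. Here $S=\Span\{e_1\}$, $\cK_1=\Span\{e_2\}$ and $\cK_2=\R^2$. In both examples $\ell=2$, so $Vu=(v_1,u_2)$.

\begin{example}[Sharp divergence scale, \cite{F}]
For the weights $(1,\eps,1)$ we have $W=\Span\{e_2\}$ and
\[
 \dist(x_3,W)=|(1+\eps)v_1+\eps u_2|\le\sqrt{(1+\eps)^2+\eps^2}\;\norm{Vu}.
\]
This is the Cauchy--Schwarz step in \cite[Proposition~7.1]{F}, and \eqref{eq:intro-bound} may be viewed as its general form. The choice $v_1=v_2=1/(1+\eps)$, $v_3=0$ reaches $e_1\notin W$. Its first and third normalized jumps are bounded, and the second has norm $\eps^{1-\alpha}/(1+\eps)$. So the exponent in \eqref{eq:lower} cannot be increased in general.
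\end{example}

\begin{example}[Sharp convergence rate]
For the weights $(1,\eps,1,1)$ we have $W=\R^2$ and $x_4=(\eps v_1+v_2+v_3,\,v_4)$. A control in $\Ker V$ that reaches $e_1$ must have $(v_1,v_2,v_3,v_4)=(0,0,1,0)$. Its nonzero jumps are $(0,1)$ and $(1,-1)$, so $\Lam_0(e_1)=\sqrt2$.

Now put $\delta=\eps^{\alpha-1}$ and choose $v_1=v_2=\delta$, $v_3=1-(1+\eps)\delta$, $v_4=0$. This trajectory also reaches $e_1$. The four terms of the maximum in \eqref{eq:cost} are
\[
 \delta,\qquad 1,\qquad \sqrt{\delta^2+(v_3-\delta)^2},\qquad \sqrt2\,|v_3|,
\]
and they tend to $0,1,1,\sqrt2$. For small $\eps$ the last is the largest and $v_3>0$, whence
\[
 \Lam_0(e_1)-\Lam_\eps(e_1)\ge\sqrt2\,(1-v_3)\ge\sqrt2\,\eps^{\alpha-1}.
\]
The order in Theorem~\ref{thm:rate} is thus attained for every $\alpha>1$.
\end{example}

\section{Discussion and conclusions}\label{sec:discussion}

In the setting considered here, a target has bounded cost exactly when it can be reached by a trajectory that stands still at the vanishing event. Two observations make this quick to prove. First, a state at which the system stands still is an equilibrium and can serve as a new origin. This yields the weight-independent formula directly, without the propagated form or the polynomial expansion of \cite[Lemma~5.3]{F}. Second, standing still is a linear condition on the control that does not involve $\eps$. A control of bounded cost is then within $O(\eps^{\alpha-1})$ of one that satisfies the condition. This replaces the normalized-jump formulation and the existence of minimizers \cite[Proposition~4.1]{F}, as well as the compactness argument and the separate proof of divergence in \cite[Theorem~5.2]{F}.

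The hypotheses are the same as in \cite{F}: constant matrices, unconstrained controls, zero initial state, a purely atomic clock with finitely many events, one vanishing weight, and $\alpha>1$. Inequality \eqref{eq:lower} is only a lower bound on the cost, and particular targets can be more expensive. For instance, \cite[Proposition~6.2]{F} gives a lower bound of order $\eps^{-\alpha}$ outside $\cK_{N-1}$; that refinement plays no role in the characterization of $\cB_\ell$.

\begin{thebibliography}{9}

\bibitem{F}
F.~J. Fern\'andez,
\emph{Vanishing events and regularity-conditioned reachability in linear Stieltjes systems},
arXiv preprint, October 2026.

\bibitem{DGJM}
J.~M. Davis, I.~A. Gravagne, B.~J. Jackson and R.~J. Marks~II,
\emph{Controllability, observability, realizability, and stability of dynamic linear systems},
Electron. J. Differential Equations (2009), no.~37, 1--32.

\bibitem{BW}
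M.~Bohner and N.~Wintz,
\emph{Controllability and observability of time-invariant linear dynamic systems},
Math. Bohem. \textbf{137} (2012), 149--163.

\bibitem{IDK}
S.~\.Ilter, H.~Duru and S.~Koca,
\emph{Super-$g$-H\"older regularity in Stieltjes dynamics: atomic structure, exact extremal values, and recovery of the Stieltjes clock},
arXiv:2609.21050, 2026.

\bibitem{H}
A.~J. Hoffman,
\emph{On approximate solutions of systems of linear inequalities},
J. Res. Nat. Bur. Standards \textbf{49} (1952), 263--265.

\end{thebibliography}

\end{document}
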